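# A Robust Gap Between Rank and Max-Norm under Non-Uniform Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sign matrix of low dimensional-complexity can have high max-complexity. We show that this gap can survive the allowance of errors, when errors are weighted by a suitable sampling distribution. For infinitely many $d$ we give a sign matrix of dimensional-complexity at most $d$ and size $\exp(O(d^2))$, together with a distribution on its entries, such that no matrix of max-norm or normalized trace-norm quasi-polynomial in $d$ has margin error noticeably below $1/2$. The distribution has uniform marginals but is not uniform. In communication complexity this gives $\mathsf{UPP}^{cc}\not\subseteq\mathsf{BP}\cdot\mathsf{PP}^{cc}$. The proof is a self-contained reduction, combined with the theorem of a recent preprint that inner product is not in $\mathsf{BP}\cdot\mathsf{PP}^{cc}$.

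## 1 Introduction

Suppose that a binary target matrix $Y$ is the sign pattern of a matrix of rank $d$, and that its entries are sampled from a distribution $\mathcal P$. Fitting a low-rank matrix is a non-convex problem, so we may prefer to fit a matrix of low max-norm. How large must that norm be, if we only require a margin on most of the entries?

Srebro and Shraibman [1] compared the two approaches. The rank and the squared max-norm give similar generalization bounds, for every $\mathcal P$, and a matrix of low max-norm can be approximated by one of low rank. In the other direction, they showed that the max-complexity $\mathrm{mc}(Y)$ of an $n\times n$ sign matrix is not polynomially bounded by its dimensional-complexity $\mathrm{dc}(Y)$ and $\log n$. They asked whether this gap disappears when a few entries may be changed.

In this paper we show that it does not, when the changes are measured by $\mathcal P$. This holds even for the trace-norm, and even when almost half of the mass may be given up.

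**Theorem 1.** *For every $K\ge1$ and infinitely many $d$, there are an $n\times n$ sign matrix $Y$ with $n\le\exp(O(d^2))$ and $\mathrm{dc}(Y)\le d$, and a distribution $\mathcal P$ on its entries with uniform marginals, such that*
$$\Pr_{ij\sim\mathcal P}\,[X_{ij}Y_{ij}\ge1]<\frac12+\frac1{(\ln d)^K}$$
*for every real matrix $X$ with $\|X\|_\Sigma/n\le\exp((\ln d)^K)$, and in particular for every $X$ with $\|X\|_{\max}\le\exp((\ln d)^K)$.*

The example is the class of halfspaces itself. The matrix $Y$ is a discretization of $\operatorname{sign}\langle x,y\rangle$ on the unit sphere, and under $\mathcal P$ the logarithm of $|\langle x,y\rangle|$ is uniform. Most of the mass of $\mathcal P$ lies on a small fraction of the entries. We do not settle the question for the uniform distribution, that is, for unweighted Hamming distance.

Theorem 1 uses as a black box the recent lower bound for inner product in [2], stated below as Theorem 2. Our contribution is the reduction to that bound (Theorem 3), which is unconditional and quantitative.

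**Earlier Separations** For exact representation, Buhrman, Vereshchagin and de Wolf [3] and Sherstov [4] made the gap exponential. Hatami, Hosseini and Lovett [5] obtained max-complexity $n^{\Omega(1)}$ in dimension three. These results bound the correlation between $Y$ and matrices of max-norm $M$. Since such matrices can have entries as large as $M$, a correlation bound only forces an error of order $1/M$. Some of the gaps do collapse when errors are allowed: the function in [3] has small constant-depth circuits, so probabilistic polynomials [6] approximate it with quasi-polynomial max-norm under every distribution. Lower bounds on randomized communication tolerate errors, but cannot give more than $M=O(\sqrt{\log n})$.

Super-quasi-polynomial bounds that tolerate errors imply lower bounds against the polynomial hierarchy of communication complexity [7, 8]. Such lower bounds were obtained only recently, for the Hadamard matrix [9, 2]. That matrix has high dimensional-complexity [10], so it does not itself separate the rank from the max-norm.

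**The Method** Classical lower bounds on weights show that a representing function must grow each time its sign alternates [11, 12]. We prove an error-tolerant version of this principle. Instead of the expected value of an entry, we track the expected *logarithm* of a quadratic in that entry. If this quantity does not grow across a sign change, products of independent copies detect one exact value of an inner product. Sums of such detectors then approximate the Hadamard matrix. The quadratics, taken at geometrically spread scales, are inspired by Newman's approximation of the sign function [13] and its use by Beigel, Reingold and Spielman [14].

## 2 Preliminaries

**Notation** For vectors, $|x|$ is the Euclidean norm. The letter $C$ denotes absolute constants, which may differ between occurrences. A *kernel* is a bounded measurable real function on a product of two sets. A matrix is a kernel on finite sets.

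**Complexity** The **max-norm** $\|X\|_{\max}$ of a kernel is the infimum of $\sup_x|u_x|\cdot\sup_y|v_y|$ over factorizations $X(x,y)=\langle u_x,v_y\rangle$ in a Hilbert space. We use the following standard facts:

- The max-norm is a norm, it bounds the absolute value of every entry, and it equals one on the all-ones kernel.
- It does not increase when $x$ is replaced by a function of $x$ and $y$ by a function of $y$.
- It is submultiplicative under entrywise products, as can be seen by tensoring factorizations.

The **trace-norm** $\|X\|_\Sigma$ of a matrix is the sum of its singular values. There is a factorization $X=UV'$ with $\|U\|_{\rm Fro}^2=\|V\|_{\rm Fro}^2=\|X\|_\Sigma$, and $\|X\|_\Sigma/n\le\|X\|_{\max}$ for $n\times n$ matrices [1].

For a sign matrix $Y$, the quantities $\mathrm{dc}(Y)$ and $\mathrm{mc}(Y)$ are the least rank and the least max-norm of a matrix $X$ with $X_{ij}Y_{ij}\ge1$ for all $i,j$.

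**Randomized Complexity** Let $\mathrm{rmc}(Y)$ be the infimum of those $M$ for which there is a random matrix $X$ such that $\|X\|_{\max}\le M$ always, and $\Pr[X_{ij}Y_{ij}\ge1]\ge2/3$ for every $i,j$.

A family of $n\times n$ sign matrices is in $\mathsf{UPP}^{cc}$ when $\log\mathrm{dc}(Y)$ is polynomially bounded in $\log\log n$ [15], and in $\mathsf{PP}^{cc}$ when $\log\mathrm{mc}(Y)$ is [7]. It is in $\mathsf{BP}\cdot\mathsf{PP}^{cc}$ when a randomly chosen $\mathsf{PP}$ protocol of such cost is correct on each entry with probability at least $2/3$ [8].

This last condition is equivalent to the same bound on $\log\mathrm{rmc}(Y)$. One direction is immediate. For the other, let $\|X\|_{\max}\le M$. By Grothendieck's inequality, $X/2M$ is an average of rank-one sign matrices [1, Corollary 2]. By Hoeffding's inequality, some majority of $O(M^2\log n)$ of them agrees with $\operatorname{sign}X$ wherever $|X_{ij}|\ge1$. This majority is a $\mathsf{PP}$ protocol of cost $O(\log M+\log\log n)$.

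**The Hadamard Matrix** For $u,v\in\{0,1\}^m$ let $H_m(u,v)=(-1)^{\langle u,v\rangle}$, and put
$$h(m)=\ln\mathrm{rmc}(H_m).$$
Clearly $h(m)\le m$. We need the result of [2] only in its qualitative form.

**Theorem 2 ([2]).** *Inner product modulo two is not in $\mathsf{BP}\cdot\mathsf{PP}^{cc}$. Equivalently, for every $K$ there are infinitely many $m$ with $h(m)>(\ln m)^K$.*

**The Distribution** For $a\in[-1,1]$, let $\mathcal Q_a$ be the law obtained by applying a uniformly random orthogonal transformation to a fixed pair of unit vectors in $\mathbb R^d$ with inner product $a$. It does not depend on the pair. To sample from $\mathcal P_{d,N}$, choose a uniform sign $\tau$ and an independent uniform $U\in[0,N]$, and draw $(x,y)\sim\mathcal Q_{\tau e^{-U}}$. Similar distributions at a single scale were used for correlation bounds in [16].

## 3 From Halfspaces to the Hadamard Matrix

This section proves the following reduction. It does not use Theorem 2.

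**Theorem 3.** *Let $m\ge2$, $d\ge(m+1)^2+3$, $N>0$ and $0<\gamma\le1/2$. Suppose that $X$ is a kernel on the unit sphere of $\mathbb R^d$ with $\|X\|_{\max}\le M$ and*
$$\Pr_{(x,y)\sim\mathcal P_{d,N}}\big[X(x,y)\operatorname{sign}\langle x,y\rangle\ge1\big]\ge\frac12+\gamma .\tag{1}$$
*Put $T=\ln M+2\ln(6/\gamma)$. Then*
$$N\le C\,T^2\gamma^{-2}\ln m\qquad\text{or}\qquad h(m)\le C\,T^5\gamma^{-2}\ln m .$$

Fix such an $X$ for the rest of the section. Note that (1) implies $M\ge1$.

### 3.1 Symmetrization

We first convert the average guarantee (1) into a guarantee for every pair whose inner product is not too small.

**Lemma 1.** *There is a random kernel $\tilde X$ on the unit ball of $\mathbb R^{d-2}$, always of max-norm at most $M$, such that the law of $\tilde X(x,y)$ depends only on $a=\langle x,y\rangle$. If $W_a$ has this law and $e^{-\gamma N/2}\le|a|\le1$, then*
$$\Pr[W_a\operatorname{sign}a\ge1]\ge\frac{1+\gamma}2 .\tag{2}$$

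*Proof.* Choose independently a uniform sign $\tau$, a uniform $U\in[0,N]$ and a uniform orthogonal transformation $O$. Extend $x$ and $y$ to unit vectors in $\mathbb R^d$ by
$$\hat x=\Big(\tau e^{-U}x,\ \sqrt{1-e^{-2U}|x|^2},\ 0\Big),\qquad\hat y=\Big(y,\ 0,\ \sqrt{1-|y|^2}\Big),$$
and set $\tilde X(x,y)=\tau X(O\hat x,O\hat y)$. This does not increase the max-norm. Given $\tau$ and $U$, the pair $(O\hat x,O\hat y)$ has law $\mathcal Q_{\tau e^{-U}a}$, so the law of $\tilde X(x,y)$ depends only on $a$.

For $a\neq0$ we have $\tilde X(x,y)\operatorname{sign}a=X(O\hat x,O\hat y)\operatorname{sign}\langle\hat x,\hat y\rangle$. The sign of $\langle\hat x,\hat y\rangle$ is uniform. Independently of it, $-\ln|\langle\hat x,\hat y\rangle|$ is uniform on the interval $[0,N]$ shifted by $\ln(1/|a|)$. When this shift is at most $\gamma N/2$, the law of $(O\hat x,O\hat y)$ is within total variation distance $\gamma/2$ of $\mathcal P_{d,N}$. Now (2) follows from (1). □

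### 3.2 Peaks of the Expected Logarithm

It is easy to make a positive matrix of low max-norm unusually *small* at one value of the inner product: take $1+(\langle u,v\rangle-s)^2$. Making it unusually *large* at one value, even slightly and only on geometric average, is enough to approximate the Hadamard matrix.

**Lemma 2.** *Let $0<\delta\le1\le B$ and $\theta\ge0$. Suppose that for each $s\in\{0,\dots,m\}$ there is a random matrix $Z_s$, indexed by $u,v\in\{0,1\}^m$, which always has entries at least $e^{-B}$ and max-norm at most $e^B$, and which satisfies*
$$\mathbf E\ln Z_s(u,v)\ \ \begin{cases}\ge\theta+\delta&\text{if }\langle u,v\rangle=s,\\ \le\theta&\text{otherwise.}\end{cases}$$
*Then $h(m)\le C\,B^3\delta^{-2}\ln m$.*

*Proof.* Let $r=\lceil18B^2\delta^{-2}\ln(3m+3)\rceil$. Let $\Pi_s$ be the entrywise product of $r$ independent copies of $Z_s$, multiplied by $e^{-r(\theta+2\delta/3)}$. Its entries are positive and $\|\Pi_s\|_{\max}\le e^{rB}$.

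Fix $u,v$. Since $\ln Z_s(u,v)\in[-B,B]$, Hoeffding's inequality shows that the average of $r$ copies deviates from its mean by more than $\delta/3$ in a given direction with probability at most $\exp(-r\delta^2/18B^2)\le1/(3m+3)$. Thus, with probability at least $2/3$, the following hold simultaneously for all $s$:
$$\Pi_s(u,v)\ge1\quad\text{if }s=\langle u,v\rangle,\qquad\quad\Pi_s(u,v)\le e^{-r\delta/3}\le\frac1{3m+3}\quad\text{otherwise.}$$
In this event, the $(u,v)$ entry of
$$3\sum_{s\text{ even}}\Pi_s-2$$
is at least $1$ if $\langle u,v\rangle$ is even, and at most $-1$ if it is odd. Hence $\mathrm{rmc}(H_m)\le(3m+3)e^{rB}+2$. □

### 3.3 Turning Signs into Magnitudes

Lemma 1 controls signs, while Lemma 2 concerns magnitudes. To connect them we use the polynomial
$$q(z)=1+z+z^2\ge3/4,$$
which is noticeably larger at $z$ than at $-z$ when $z$ is near $1$. We do not know the magnitude of $W_a$, so we divide it by a random scale.

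Let $A=\ln(6/\gamma)$, and let $V$ be uniform on $[-A,\ \ln M+A]$, an interval of length $T$. Split $\mathbf E\ln q(ze^{-V})$ into its even and odd parts in $z$:
$$\mathbf E\ln q(ze^{-V})=\Phi(z)+\Theta(z).\tag{3}$$
The even part will be our potential. The odd part is close to a multiple of the sign function. Put $\delta=\gamma/T$.

**Lemma 3.** *For $|z|\le M$ we have $0\le\Phi(z)\le2T$. For $e^{-\gamma N/2}\le|a|\le1$ we have $\mathbf E\,\Theta(W_a\operatorname{sign}a)\ge\delta$.*

*Proof.* Write $w=ze^{-V}$, so that $|w|\le e^{T-A}$. Since $q(w)q(-w)=1+w^2+w^4$,
$$0\le\Phi(z)\le\tfrac12\ln\big(3e^{4(T-A)}\big)\le2T .$$

The odd part of $\ln q(w)$ is $\operatorname{artanh}\frac w{1+w^2}$. Therefore, for $z>0$,
$$\Theta(z)=\frac1T\int_{ze^{-A}/M}^{ze^A}g(w)\,dw,\qquad g(w)=\frac1w\operatorname{artanh}\frac w{1+w^2}.$$
For $0\le t\le1/2$ we have $t\le\operatorname{artanh}t\le1.1\,t$, and so
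$$\frac1{1+w^2}\le g(w)\le\frac{1.1}{1+w^2}.$$
Thus $I=\int_0^\infty g$ is finite and at least $\pi/2$, and $|\Theta|\le I/T$ everywhere.

If $1\le z\le M$, the range of integration contains $[e^{-A},e^A]$. The integral of $g$ outside this interval is at most $2.2e^{-A}\le\gamma/2$. Hence $\Theta(z)\ge(I-\gamma/2)/T$.

Finally, $|W_a|\le M$, and $p=\Pr[W_a\operatorname{sign}a\ge1]$ is at least $(1+\gamma)/2$ by (2). So
$$T\cdot\mathbf E\,\Theta(W_a\operatorname{sign}a)\ \ge\ p\,(I-\gamma/2)-(1-p)I\ \ge\ \gamma I-\gamma/2\ \ge\ \gamma .\qquad\square$$

### 3.4 Moving Up the Scales

Define $\varphi(a)=\mathbf E\,\Phi(W_a)$, which lies in $[0,2T]$. Call $a$ *admissible* if
$$e^{-\gamma N/2}\le|a|\le\frac1{10m^3}.$$
For such $a$ and $j=0,\dots,m$, put $a_j=(1-3j^2)\,a$. Then $a_0=a$. For $j\ge1$, the number $a_j$ has the opposite sign to $a$, and $|a|\le|a_j|\le3m^2|a|\le1$.

**Lemma 4.** *If some admissible $a$ satisfies $\varphi(a_j)\le\varphi(a)+\delta$ for all $j=1,\dots,m$, then $h(m)\le C\,T^5\gamma^{-2}\ln m$.*

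*Proof.* For $u,v\in\{0,1\}^m$ and $s\in\{0,\dots,m\}$, define vectors of dimension $(m+1)^2+1\le d-2$ by
$$x_u=\frac1{2m}\Big(1,\ (u,1)^{\otimes2}\Big),\qquad y_{v,s}=2ma\,\Big(1,\ -3\,(v,-s)^{\otimes2}\Big).$$
They lie in the unit ball, because
$$|x_u|\le\frac{m+2}{2m}\le1,\qquad|y_{v,s}|\le2m|a|\,(1+3m+3m^2)\le10m^3|a|\le1 .$$
Their inner product is $a\big(1-3(\langle u,v\rangle-s)^2\big)=a_j$, where $j=|\langle u,v\rangle-s|$.

Let $\sigma=\operatorname{sign}a$, take $V$ independent of $\tilde X$, and set
$$Z_s(u,v)=q\big(\sigma e^{-V}\tilde X(x_u,y_{v,s})\big).$$
The entries of $Z_s$ are at least $3/4$, and its max-norm is at most $1+e^{T-A}+e^{2(T-A)}\le e^{2T}$. By (3), and since $\Phi$ is even,
$$\mathbf E\ln Z_s(u,v)=\varphi(a_j)+\mathbf E\,\Theta(\sigma W_{a_j}).$$
If $j=0$, Lemma 3 shows that this is at least $\varphi(a)+\delta$. If $j\ge1$, then $\sigma=-\operatorname{sign}a_j$. Since $\Theta$ is odd, Lemma 3 then shows that it is at most $\varphi(a_j)-\delta\le\varphi(a)$.

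Lemma 2 therefore applies with $\theta=\varphi(a)$ and $B=2T$. □

**Proof of Theorem 3** If the hypothesis of Lemma 4 holds, we have the second alternative. Otherwise every admissible $a$ has a successor $a'$ with
$$|a|\le|a'|\le3m^2|a|\qquad\text{and}\qquad\varphi(a')>\varphi(a)+\delta .$$
Start at $a=e^{-\gamma N/2}$, and pass to a successor as long as the current point is admissible. Since $\varphi$ takes values in $[0,2T]$, this stops after at most $2T/\delta=2T^2/\gamma$ steps. Absolute values never decrease, so the last point has absolute value greater than $1/(10m^3)$. Consequently
$$e^{-\gamma N/2}\,(3m^2)^{2T^2/\gamma}>\frac1{10m^3},$$
which gives $N\le C\,T^2\gamma^{-2}\ln m$. □

## 4 Between the Rank and the Norms

We now take $N=d=(m+1)^2+3$. Since $h(m)\le m\le N$ and $T\ge1$, both alternatives of Theorem 3 give the same conclusion: every kernel of max-norm at most $M$ that satisfies (1) obeys
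$$\ln M+2\ln\frac6\gamma\ \ge\ \left(\frac{\gamma^2\,h(m)}{C\ln m}\right)^{1/5}.\tag{4}$$

**A Finite Matrix** For small $\eta>0$, the unit sphere of $\mathbb R^d$ can be partitioned into at most $(C/\eta)^d$ cells of equal measure and diameter at most $\eta$ [17]. Take $\eta=e^{-d}/3$. The number $n$ of cells is at most $\exp(O(d^2))$, and is at least $e^d$ because the cells cover a great circle.

Choose a point $z_i$ in each cell, with no two of them orthogonal, and let $Y_{ij}=\operatorname{sign}\langle z_i,z_j\rangle$. Then $\mathrm{dc}(Y)\le d$.

Let $\mathcal P$ be the law of the pair of cells $(i,j)$ containing $(x,y)\sim\mathcal P_{d,d}$. Its marginals are uniform. Replacing $(x,y)$ by $(z_i,z_j)$ changes the inner product by at most $2\eta<e^{-d}$, so $Y_{ij}=\operatorname{sign}\langle x,y\rangle$ with probability one.

**Proof of Theorem 1** Put $L=(\ln d)^K$. Suppose that $\|X\|_\Sigma/n\le e^L$ and $\Pr_{\mathcal P}[X_{ij}Y_{ij}\ge1]\ge1/2+1/L$. Write $X=UV'$ with $\|U\|_{\rm Fro}^2=\|V\|_{\rm Fro}^2\le ne^L$, and replace by zero every row of $U$ or $V$ whose squared norm exceeds $4Le^L$.

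At most a $1/(4L)$ fraction of the rows of each factor is affected. Because the marginals of $\mathcal P$ are uniform, the entries of $X$ that change have mass at most $1/(2L)$. Viewed as a kernel that is constant on pairs of cells, the new matrix satisfies (1) with $M=4Le^L$ and $\gamma=1/(2L)$.

By (4), $h(m)\le CL^7\ln m$, which is at most $(\ln m)^{7K+2}$ for large $m$. By Theorem 2 this fails for infinitely many $m$. □

**Communication Complexity** The matrices $Y$ do not depend on $K$, and they satisfy $\mathrm{dc}(Y)\le\ln n$. If $\mathrm{rmc}(Y)<M$, then averaging gives a single matrix of max-norm at most $M$ that attains the margin with $\mathcal P$-probability at least $2/3$. Theorem 1 thus strengthens the separation $\mathsf{UPP}^{cc}\not\subseteq\mathsf{PP}^{cc}$ of [3, 4]:

**Corollary 1.** $\mathsf{UPP}^{cc}\not\subseteq\mathsf{BP}\cdot\mathsf{PP}^{cc}$.

**Random Embeddings** Kamath, Montasser and Srebro [18] relaxed margin complexity by allowing both a random feature map and some error. Regard the rows of $Y$ as points and its columns as halfspaces, and let $\mathcal P_j$ be the conditional distribution of the row given column $j$.

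**Corollary 2.** *Let $K,d,Y$ be as in Theorem 1, and let $\phi$ be any random map from the rows into the unit ball of a Hilbert space. Then some column $j$ satisfies*
$$\mathbf E_\phi\ \min_{|w|\le\exp((\ln d)^K)}\ \Pr_{i\sim\mathcal P_j}\big[Y_{ij}\langle w,\phi(i)\rangle<1\big]\ \ge\ \frac12-\frac1{(\ln d)^K}.$$

*Proof.* For fixed $\phi$, let $w_j$ attain the minimum for column $j$, and apply Theorem 1 to $X_{ij}=\langle w_j,\phi(i)\rangle$. Then average over $\phi$. □

**Threshold Circuits** Goldmann, Håstad and Razborov [11] showed that large weights at the top gate add power to depth-two threshold circuits. This remains true on average, over a non-uniform distribution.

**Corollary 3.** *There are functions $F_d$, each a threshold of $\operatorname{poly}(d)$ conjunctions of two bits, and distributions on their inputs, with the following property. For every $K\ge1$ and infinitely many $d$, every depth-two threshold circuit whose top gate has integer weights of total magnitude at most $\exp((\ln d)^K)$ agrees with $F_d$ with probability less than $1/2+(\ln d)^{-K}$. The bottom gates may have arbitrary weights.*

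*Proof.* Draw $(x,y)\sim\mathcal P_{d,d}$ and round each coordinate to $O(d)$ bits, finely enough to preserve the sign of the inner product. Let $F_d$ be the sign of the rounded inner product, which is a bilinear form in the bits.

As a matrix indexed by the rounded $x$ and $y$, a bottom gate is obtained from a triangular sign matrix of size $2^{O(d^2)}$ by selecting and repeating rows and columns. Its max-norm is therefore $O(d^2)$ [19]. If the top gate has total weight $S\ge1$, double its linear form and shift it by one so that it is odd. This represents the circuit with margin one and max-norm $O(Sd^2)$. Now apply (4) and Theorem 2. □

## 5 Discussion

The rank and the max-norm both give generalization bounds under arbitrary sampling distributions. Our results show that in this setting the classes of matrices they describe remain different when errors are allowed. The obstacle is not the convex relaxation of the loss. Theorem 1 concerns the margin error itself, so it applies even to a learner that minimizes this error exactly.

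**Open Issues** The main remaining question is that of the uniform distribution. The tensor powers $T_k^{\otimes p}$ of triangular matrices, suggested as a candidate in [1], do not give a gap there. For $k$ a power of two, compare the two indices in each of the $p$ coordinates bit by bit, stopping at the first difference. Under the uniform distribution, $R=\lceil\max(4p,\,8\ln(1/\epsilon))\rceil$ comparisons in total suffice except with probability $e^{-R/8}\le\epsilon$. So $T_k^{\otimes p}$ is within normalized Hamming distance $\epsilon$ of a sign matrix of max-complexity at most $4^R$. This is polynomial in $1/\epsilon$ and in $\mathrm{dc}(T_k^{\otimes p})$, which is at least $2^{p/2}$ [10]. Our argument needs many scales of $|\langle x,y\rangle|$, and the small scales have negligible mass under the uniform distribution.

A second question is the exact size of the gap. By (4), any bound $h(m)\ge m^\beta$ gives $M\ge\exp(d^{\beta/10-o(1)})$ for constant $\gamma$, while max-norm $3e^d$ suffices for zero error under $\mathcal P$. Finally, the reduction needs the dimension to grow in order to embed an inner product. We do not know whether the constant-dimensional gap of [5] also survives errors.

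## References

1. Srebro, N., Shraibman, A.: Rank, trace-norm and max-norm. In: Conference on Learning Theory (2005)
2. Inner product is hard for randomized PP protocols. Preprint, arXiv:2612.35214 (2026)
3. Buhrman, H., Vereshchagin, N., de Wolf, R.: On computation and communication with small bias. In: Conference on Computational Complexity (2007)
4. Sherstov, A.A.: Halfspace matrices. Computational Complexity **17** (2008)
5. Hatami, H., Hosseini, K., Lovett, S.: Sign rank vs discrepancy. Theory of Computing **18** (2022)
6. Tarui, J.: Probabilistic polynomials, AC⁰ functions and the polynomial-time hierarchy. Theoretical Computer Science **113** (1993)
7. Linial, N., Shraibman, A.: Learning complexity vs communication complexity. Combinatorics, Probability and Computing **18** (2009)
8. Wunderlich, H.: On a theorem of Razborov. Computational Complexity **21** (2012)
9. Separating $\mathsf{PH}^{cc}$ from $\mathsf{PSPACE}^{cc}$ via Walsh–Hadamard rigidity. Preprint, arXiv:2612.21418 (2026)
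10. Forster, J.: A linear lower bound on the unbounded error probabilistic communication complexity. Journal of Computer and System Sciences **65** (2002)
11. Goldmann, M., Håstad, J., Razborov, A.: Majority gates vs. general weighted threshold gates. Computational Complexity **2** (1992)
12. Beigel, R.: Perceptrons, PP, and the polynomial hierarchy. Computational Complexity **4** (1994)
13. Newman, D.J.: Rational approximation to $|x|$. Michigan Mathematical Journal **11** (1964)
14. Beigel, R., Reingold, N., Spielman, D.: PP is closed under intersection. Journal of Computer and System Sciences **50** (1995)
15. Paturi, R., Simon, J.: Probabilistic communication complexity. Journal of Computer and System Sciences **33** (1986)
16. Ghadiri, M., Lee, Y.T., Padmanabhan, S., Swartworth, W., Woodruff, D., Ye, G.: Improving the bit complexity of communication for distributed convex optimization. arXiv:2403.19146 (2024)
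17. Feige, U., Schechtman, G.: On the optimality of the random hyperplane rounding technique for MAX CUT. Random Structures and Algorithms **20** (2002)
18. Kamath, P., Montasser, O., Srebro, N.: Approximate is good enough: Probabilistic variants of dimensional and margin complexity. In: Conference on Learning Theory (2020)
19. Kwapień, S., Pełczyński, A.: The main triangle projection in matrix spaces and its applications. Studia Mathematica **34** (1970)
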